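# Debiased Correlated Synthetic Controls: What Exact Fit Is Worth in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error bounds for synthetic controls in factor models vanish only when the pre-treatment period is long. This includes the bound of Moev (2025) for Correlated Synthetic Controls (CSC), an estimator meant for short panels with many treated units. We show that fitting each treated unit separately carries information that these bounds miss. Suppose the fit is exact and no donor receives more than $C$ times the uniform weight. With a fixed number of periods and at least $n$ units in each group, a closed-form correction of CSC has error of order $\log(eC)/\sqrt{\log(eCn)}$. No rank, overlap or boundedness condition on the factor loadings is needed. We extend the bound to approximate fit, prove that no estimator improves its order, and find the exact constant for Gaussian errors.

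## 1 Introduction

A synthetic control is judged by how well it tracks a treated individual before treatment. Outcomes are noisy, however, and in a short panel the weights can track the noise as easily as the unobserved characteristics that matter later. How much does a good fit tell us? Since Abadie et al. (2010), the usual answer has been that it tells us a lot when the pre-treatment period is long and little otherwise. This paper shows that the answer changes when many individuals are treated and each of them is fitted well.

Our starting point is the main result of Moev (2025, Proposition 1). It concerns $n_1$ treated units, $n_0$ donors and $T_0$ pre-treatment periods in an interactive fixed effects model with iid subGaussian errors of scale $\sigma$. Assuming that every treated unit is fitted exactly (Exact Fit), it bounds the error of CSC for the average treatment effect on the treated (ATT).

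Our bounds involve one further observable number, $C$: the largest weight that a donor receives in the ATT, divided by the uniform weight $1/n_0$. For a fixed number of bounded, well-conditioned factors, the leading terms under Exact Fit compare as follows, where $n=\min(n_0,n_1)$.

| Result | Leading term, in units of $\sigma/\sqrt{T_0}$ |
|---|---|
| Moev (2025), Proposition 1 | $\sqrt{n_0}$ |
| Ben-Michael et al. (2022), Theorem 2 | $\sqrt{\log(n_0+n_1)}$ |
| CSC, our Proposition 1 | $\sqrt{\log(eC)}$ |
| Debiased CSC, our Proposition 2 | $\log(eC)/\sqrt{\log(eCn)}$ |

We make three contributions. Firstly, we bound the error of CSC itself, without Exact Fit, and show that the bound has the right order. In particular, CSC can be inconsistent in short panels however the exactly fitting weights are chosen.

Secondly, we construct Debiased CSC (DCSC) and prove the bound in the last row. This is our main result. It tends to zero with $T_0$ fixed whenever $\log C=o(\sqrt{\log n})$, and it holds for arbitrary loadings. It also covers approximate fit, which Moev (2025) leaves open.

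Thirdly, we show that the bound is minimax optimal when donors are plentiful. For Gaussian errors we also determine the constant.

Section 2 gives the intuition and Section 3 constructs the estimator. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

## 2 Motivating Example

The calculations in this section are heuristic. Suppose we observe wages once before and once after an immigration shock. The first wage is $y_{i1}=\mu_i+\epsilon_{i1}$, where $\mu_i$ is skill and $\epsilon_{i1}\sim N(0,1)$. Without the shock, the second wage would be $\beta\mu_i+\epsilon_{i2}$. All treated workers have skill $\delta>0$.

Suppose first that all donors have skill zero. The data then say nothing about $\beta$, so an error of order $|\beta|\delta$ is unavoidable. We can still reproduce the *average* treated wage by selecting lucky donors. The luckiest fraction $1/C$ of donors earn about $\sqrt{2\log C}$, so this works for $\delta$ up to $\sqrt{2\log C}$.

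Reproducing *every* treated wage is harder. The best-paid treated worker earns about $\delta+\sqrt{2\log n_1}$. Her synthetic control must be spread over at least a fraction $1/(Cn_1)$ of the donors, so it earns at most about $\sqrt{2\log(Cn_1)}$. Exact Fit therefore implies, roughly, that
$$\delta\le\sqrt{2\log(Cn_1)}-\sqrt{2\log n_1}.$$
For fixed $C$, the right-hand side tends to zero as $n_1$ grows.

Suppose instead that skill varies among donors. Exact Fit is now compatible with a large $\delta$, and CSC is biased because it selects donors who are partly skilled and partly lucky. In this case, however, the donors reveal $\beta$, and the bias can be removed.

So there are two sources of information. Where donors vary, we can estimate the bias. Where they do not, the individual fits limit its size. Our main result shows that this covers all intermediate cases, for any number of factors and any subGaussian error law.

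## 3 Estimator Construction

### 3.1 Related work

The closest result is Theorem 2 of Ben-Michael et al. (2022). It bounds the error of any synthetic control weights by terms for pooled fit, unit-specific fit, noise and approximation error. The last term decreases only with $T_0$. Under simultaneous adoption the unit-specific fit drops out of their bound, whereas we find that it governs the optimal error. The large-sample results of Ferman (2021), Hirshberg (2021), Arkhangelsky et al. (2021) and Arkhangelsky and Hirshberg (2023) also let $T_0$ grow. Corrections that apply a linear outcome model to the imbalance (Abadie and L'Hour, 2021; Ben-Michael et al., 2021) are zero under Exact Fit.

A second literature obtains root-$n$ rates with fixed $T_0$ (Imbens et al., 2021; Callaway and Karami, 2023; Fusejima and Ishihara, 2025). It uses extra periods or covariates as instruments and requires rank conditions involving the unobserved loadings. We impose no such conditions, and our lower bound shows that a good fit cannot deliver those rates. Liu and Xu (2026) use unit-level convex-hull fit as a diagnostic for overlap. Our results quantify what this kind of fit guarantees for the ATT.

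Several of our ingredients are known. The regression used for debiasing is a ridge version of classical errors-in-variables regression (Gleser, 1981; Fuller, 1987). Comparing distributions through the functions $(x-k)_+$ is standard in the theory of convex order. The fact that bounded reweighting cannot imitate a shift of a light-tailed distribution underlies D'Haultfœuille and Maurel (2013) and Howard and Pimentel (2021). To our knowledge, the new step is to obtain such a restriction on the loadings from the observed individual fits, and to turn it into matching error bounds.

### 3.2 Set-up

As in Moev (2025), there is one post-treatment period $T=T_0+1$. In sums, $i$ runs over treated units and $j$ over donors. Each unit has pre-treatment outcomes $y_i\in\mathbb R^{T_0}$ and a row vector $x_i$ of $K$ covariates. We write $z_i=(1,x_i)'$. Averages over treated units are written $\bar y_1$, $\bar z_1$ and so on. The target is
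$$\tau=\frac1{n_1}\sum_i\big[y_{iT}(1)-y_{iT}(0)\big].$$

Weights $W=(w_{ij})$ are *admissible* if they are computed from pre-treatment data and satisfy
$$w_{ij}\ge0,\qquad \sum_jw_{ij}=1,\qquad \sum_j\bar w_jz_j=\bar z_1,\quad\text{where }\bar w_j=\frac1{n_1}\sum_iw_{ij}.$$
The corresponding estimate is
$$\hat\tau^{CSC}=\frac1{n_1}\sum_i\Big(y_{iT}-\sum_jw_{ij}y_{jT}\Big).$$

CSC takes $w_{ij}$ to be affine in observed characteristics of unit $i$, which may be unit dummies. Our upper bounds do not use this form. They hold for all admissible weights, and hence for all weights covered by Moev's Proposition 1. Like that proposition, we omit unit intercepts.

Stack the donors' $y_j'$, $y_{jT}$ and $z_j'$ into $Y$, $y_T$ and $Z$. Let $H=Z(Z'Z)^+Z'$ and $M=I-H$. Norms are Euclidean for vectors and operator norms for matrices.

### 3.3 Approximate Fit

Adjust all pre-treatment outcomes by the donors' regression on the covariates, and define the fit residuals:
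$$\tilde y_i=y_i-Y'Z(Z'Z)^+z_i,\qquad r_i=\tilde y_i-\sum_jw_{ij}\tilde y_j.$$
By admissibility, their average is $\bar r=\bar y_1-Y'\bar w$. We summarise $W$ by three observable numbers:
$$p=\|\bar r\|,\qquad q=\Big\|\frac1{n_1}\sum_i(r_i-\bar r)(r_i-\bar r)'\Big\|^{1/2},\qquad C=n_0\max_j\bar w_j.$$
These are the pooled misfit, the individual misfit and the concentration of the weights. Note that $1\le C\le n_0$.

*Exact Fit* means that $\sum_jw_{ij}y_j=y_i$ and $\sum_jw_{ij}x_j=x_i$ for every treated unit. It implies $p=q=0$. When several weight matrices fit exactly, minimising $C$ among them is a linear program.

### 3.4 Debiased CSC

Let $S=[Y,y_T]'M[Y,y_T]/n_0$, and let $\hat s^2$ be its smallest eigenvalue. For a ridge parameter $\kappa\in(0,1]$, such as $\kappa=n_0^{-1/3}$, put
$$\hat b=\Big(\frac{Y'MY}{n_0}-(1-\kappa)\hat s^2I\Big)^{-1}\frac{Y'My_T}{n_0},\qquad \hat e=M(y_T-Y\hat b).$$
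The inverse exists whenever $\hat s>0$.

**Definition 1 (DCSC).** If $\hat s>0$ and $\kappa C\le1$, let
$$\hat\tau^{DCSC}=\frac1{n_1}\sum_i\Big(y_{iT}-\sum_jw_{ij}(y_{jT}-\hat e_j)\Big).$$
Otherwise let $\hat\tau^{DCSC}=\hat\tau^{CSC}$.

DCSC keeps the weights and removes a regression residual from each donor's outcome. It requires no knowledge of the factors, their number or the error scale.

## 4 Theoretical properties

Throughout, $c$ denotes a positive universal constant that may change from line to line. Constants with subscripts are universal and fixed.

### 4.1 Data Generating Process

For treated units and donors alike,
$$y_{it}(0)=\theta_tx_i'+\lambda_t\mu_i+\epsilon_{it},$$
with $F$ fixed factors $\lambda_t$ and loadings $\mu_i$. Let $\lambda_{pre}$ be the $T_0\times F$ matrix of pre-treatment factors, and let $\epsilon_i\in\mathbb R^{T_0}$ collect the pre-treatment errors. A variable $X$ is subG$(\sigma^2)$ if $Ee^{tX}\le e^{\sigma^2t^2/2}$ for all real $t$.

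**Assumption 1 (DGP).**

(i) The $\epsilon_{it}$ are iid subG$(\sigma^2)$ with variance $s^2>0$. They are independent of covariates, loadings and treatment assignment.

(ii) $\lambda_T=\beta'\lambda_{pre}$ for some $\beta$ with $\|\beta\|\le B$, where $B>0$.

Part (ii) is weaker than Moev's condition that $\lambda_{pre}'\lambda_{pre}$ is invertible. Under that condition we can take $\beta=\lambda_{pre}(\lambda_{pre}'\lambda_{pre})^{-1}\lambda_T'$ and
$$B=\lambda_{\max}\sqrt{\frac{F}{T_0\phi_{\min}}}.$$
Here $\lambda_{\max}$ is the largest absolute value of a factor and $\phi_{\min}$ is the smallest eigenvalue of $\lambda_{pre}'\lambda_{pre}/T_0$.

The upper bounds hold conditionally on covariates, loadings and assignment. Selection on unobservables and effect heterogeneity are therefore unrestricted. Since the fit is random, we state the bounds in terms of the realised $p$, $q$ and $C$, without conditioning on them.

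Let $\xi_i=\epsilon_{iT}-\beta'\epsilon_i$, and let $\xi_0$ be the vector of donors' values. The first identity below is the familiar decomposition of Abadie et al. (2010).

**Lemma 1 (Error representation).** *Under Assumption 1, admissible weights satisfy*
$$\hat\tau^{CSC}-\tau=\beta'\bar r+\bar\xi_1-\bar w'\xi_0.\tag{1}$$
*If $\hat s>0$ and $\kappa C\le1$, then*
$$\hat\tau^{DCSC}-\tau=\beta'\bar r+\bar\xi_1-\pi'\xi_0+\bar w'MY(\beta-\hat b),\tag{2}$$
*where $\pi=Z(Z'Z)^+\bar z_1$ depends only on the covariates and $\|\pi\|^2\le\|\bar w\|^2\le C/n_0$.*

*Proof.* See Appendix A.1.

### 4.2 CSC Bound

Write
$$\ell=\log(eC),\qquad V=\sigma(1+B)\Big(\frac1{\sqrt{n_1}}+\sqrt{\frac C{n_0}}\Big).$$
The quantity $V$ measures ordinary sampling noise.

**Proposition 1 (CSC Bound).** *Suppose that Assumption 1 holds and the weights are admissible. For every $h>0$, with probability at least $1-6e^{-h^2/2}$,*
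$$|\hat\tau^{CSC}-\tau|\le Bp+\sigma B\sqrt{2\ell+4}+\sqrt2\,hV.$$

*Proof.* See Appendix A.2.

Relative to Moev's bound, Exact Fit is no longer needed and $\sqrt{n_0}$ becomes $\sqrt\ell$. The constant noise term $h\sigma\sqrt2$ is replaced by one that shrinks with the sample. The middle term still does not vanish in a short panel, and Proposition 3(b) shows that this is a property of CSC itself.

### 4.3 DCSC Bound

The key step formalises the first half of the Motivating Example.

**Lemma 2 (Shift lemma).** *Let $X$ be subG$(1)$ and $G(k)=E(X-k)_+$. Then $G(k)\le e^{-k^2/2}$ for $k\ge0$. Moreover, let $C\ge1$, $\ell=\log(eC)$ and $0<\zeta\le e^{-2\ell}$. If*
$$G(k-\delta)\le C\,G(k)+\zeta\quad\text{for all }k\in\mathbb R,$$
*then $\delta\le6\ell/\sqrt{\log(1/\zeta)}$.*

*Proof.* See Appendix A.3.

We can now state the main result.

**Proposition 2 (DCSC Bound).** *There is a universal constant $c_0\ge1$ with the following property. Let $h\ge1$ and suppose that:*

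*(i) Assumption 1 holds and the weights are admissible;*

*(ii) there are enough donors, in the sense that*
$$\kappa\ge c_0\frac{\sigma^2}{s^2}\Big(1+\frac1{B^2}\Big)\eta,\qquad\text{where }\eta=\sqrt{\frac{T\log(en_0)+K+h^2}{n_0}}.\tag{3}$$

*Then, with probability at least $1-ce^{-h^2/2}$,*
$$|\hat\tau^{DCSC}-\tau|\le Bp+c\,\sigma B\,\frac{\ell}{\sqrt{\ell+\log n_*}}+c\,hV,\tag{4}$$
*where, reading $1/0$ as $\infty$,*
$$n_*=\max\Big\{1,\ \min\Big(\frac1\kappa,\ \frac{n_1}{h^2},\ \frac{\sigma^2}{q^2}\Big)\Big\}.$$

*Proof.* See Appendices A.4 and A.5.

The proof does not show that $\hat b$ is close to $\beta$, which may be unidentified. It shows that, in the direction $v=\beta-\hat b$, the donors' adjusted outcomes are almost pure noise. The treated units have the same noise plus a latent component. Each of them is nearly an average of donors, so Jensen's inequality bounds their tails by $C$ times the donors' tails. Lemma 2 then bounds the mean of the latent component, and this mean is the remaining bias.

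Let us interpret (4). Firstly, it is never of larger order than the bound in Proposition 1. Condition (3) involves neither loadings nor fit. With $\kappa=n_0^{-1/3}$ and the other parameters fixed, it holds for all large $n_0$.

Secondly, fix $T_0$, $K$, $B$ and the error law, and take $\kappa=n_0^{-1/3}$. On the event of Exact Fit, and uniformly over all loadings,
$$|\hat\tau^{DCSC}-\tau|=O_p\Big(\frac{\log(eC)}{\sqrt{\log(eCn)}}\Big).$$

Thirdly, the two kinds of misfit enter differently. Pooled misfit enters linearly. Individual misfit acts like a cap of $\sigma^2/q^2$ on the number of treated units. For bounded $C$, consistency needs only $p\to0$, $q\to0$ and $n\to\infty$.

### 4.4 Lower Bounds

Given tolerances $\bar p,\bar q\ge0$ and $\bar C$, let $\mathcal F$ be the event that there are admissible weights with $p\le\bar p$, $q\le\bar q$ and $C\le\bar C$. Put
$$\bar\ell=\log(e\bar C),\qquad \bar n=\max\{1,\min(n_1,\sigma^2/\bar q^2)\}.$$
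A *Gaussian model* is one that satisfies Assumption 1 with $N(0,\sigma^2)$ errors.

**Proposition 3 (Lower Bounds).** *There are universal constants $C_0,c_*>0$ such that the following holds whenever $\bar C\ge C_0$ and $n_0\ge100\,T_0^2\bar Cn_1$.*

*(a) For every estimator $\hat\tau$, there is a Gaussian model in which*
$$\Pr\Big(\mathcal F,\ |\hat\tau-\tau|\ge B\bar p+c_*\sigma B\frac{\bar\ell}{\sqrt{\bar\ell+\log\bar n}}\Big)\ge\frac25.$$

*(b) Let $\bar p=\bar q=0$. There is a Gaussian model in which every choice of admissible weights with $p=0$ on $\mathcal F$ gives*
$$\Pr\Big(\mathcal F,\ |\hat\tau^{CSC}-\tau|\ge c_*\sigma B\sqrt{\bar\ell}\Big)\ge\frac25.$$

*Proof.* See Appendix A.6.

Part (a) uses two models that have different constant treatment effects but generate the same data. Most of the work goes into constructing well-spread weights that fit.

To compare with (4), fix $T_0,K,B,h$, take $\kappa=n_0^{-1/3}$ and let $n_0$ be large. In the range of Proposition 3, $V$ is at most a constant multiple of the middle term of (4). Also, $1+\log n_*$ is at least a constant multiple of $1+\log\bar n$ when $q\le\bar q$. DCSC is therefore minimax optimal jointly in the number of treated units, the concentration and both misfits. Part (b) shows that no choice among exactly fitting weights can replace the correction.

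### 4.5 Exact Constant

The formula from Section 2 is asymptotically exact.

**Proposition 4 (Exact Constant).** *Fix $T_0,K,B,\sigma$ and $0<\rho'<\rho<1/2$, and let $\kappa=n_0^{-\rho}$. Let $n_1\to\infty$ and $\bar C\to\infty$ with $\bar Cn_1\le n_0^{\rho'}$. Take $\bar p=\bar q=0$, and on $\mathcal F$ let DCSC use weights that meet the tolerances. Put*
$$\Delta=\sqrt{2\log(\bar Cn_1)}-\sqrt{2\log n_1}.$$
*For every $\varepsilon>0$, with suprema over Gaussian models,*
$$\sup\Pr\big(\mathcal F,\ |\hat\tau^{DCSC}-\tau|>(1+\varepsilon)\sigma B\Delta\big)\to0,$$
$$\liminf\ \inf_{\hat\tau}\ \sup\Pr\big(\mathcal F,\ |\hat\tau-\tau|>(1-\varepsilon)\sigma B\Delta\big)\ge\frac25.$$
*If $\log\bar C/\log\log n_1\to\infty$, the second statement already holds among one-factor models.*

*Proof.* See Appendix A.7.

### 4.6 Discussion

Moev (2025) asks when synthetic controls should be preferred to difference-in-differences. Without covariates, direct calculation shows that the latter has bias $(\lambda_T-\bar\lambda_{pre})(\bar\mu_1-\bar\mu_0)$. Here $\bar\lambda_{pre}$ is the average pre-treatment factor and $\bar\mu_0$ is the donors' average loading. This bias need not shrink with the sample, and by Proposition 3(b) neither need the error of CSC. For DCSC, Proposition 2 gives observable conditions under which the error does vanish.

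The results also bear on the choice between pooled and separate weights. By (2), all admissible weights with $p=0$ and $\kappa C\le1$ give the same DCSC estimate, namely the one that imputes from the errors-in-variables regression. A researcher who uses tightly pooled CSC weights of this kind can therefore evaluate (4) at the best individually fitted weights of this kind. The individual fits serve to certify that the regression is not extrapolating far.

## 5 Conclusion

With many treated units, a good pre-treatment fit is informative even in a short panel. Fitting each treated unit with well-spread weights allows consistent estimation of the ATT with no assumption on the loadings. Propositions 2 to 4 give the best possible accuracy.

There are limitations. The optimal rate is logarithmic, so faster rates require assumptions beyond the fit. We have not optimised the constants in Proposition 2. The lower bounds concern panels with many more donors than treated units. For bounded $\bar C$ they use $F=T_0$ factors, so they leave open whether knowing that $F$ is smaller helps in that case. Finally, the argument relies on treated units and donors having the same error distribution.

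## Appendix A: Proofs of main results

### A.1 Proof of Lemma 1

By Assumption 1(ii), there is a vector $\gamma$ such that every unit satisfies
$$y_{iT}(0)=\beta'y_i+\gamma'z_i+\xi_i.$$
Average this over treated units and subtract the $\bar w$-weighted average over donors. The covariates cancel by admissibility, which gives (1).

The same identity gives $\hat e=MY(\beta-\hat b)+M\xi_0$. Adding $\bar w'\hat e$ to (1) yields (2), because $H\bar w=Z(Z'Z)^+\bar z_1=\pi$. Finally, $\|H\bar w\|^2\le\|\bar w\|^2\le\max_j\bar w_j$. ∎

### A.2 Proof of Proposition 1

Take a set $J$ of $m$ donors, and let $t_m^2=2\log(en_0/m)+2+h^2/m$. Then
$$\Pr\Big(\Big|\frac1m\sum_{j\in J}\beta'\epsilon_j\Big|>\sigma Bt_m\Big)\le2\Big(\frac{en_0}m\Big)^{-m}e^{-m}e^{-h^2/2}.$$
There are at most $(en_0/m)^m$ such sets. So, with probability at least $1-2e^{-h^2/2}$, no such deviation occurs for any $m$ and $J$.

Now take $m=\lfloor n_0/C\rfloor\ge n_0/(2C)$. Since $\max_j\bar w_j\le1/m$, the vector $\bar w$ is a mixture of uniform distributions on sets of size $m$. Therefore
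$$\Big|\sum_j\bar w_j\beta'\epsilon_j\Big|\le\sigma Bt_m\le\sigma B\sqrt{2\ell+4}+h\sigma B\sqrt{2C/n_0}.$$

The weights are independent of the post-treatment errors. Hence each of the bounds
$$\Big|\sum_j\bar w_j\epsilon_{jT}\Big|\le h\sigma\sqrt{C/n_0},\qquad|\bar\xi_1|\le h\sigma\sqrt{(1+B^2)/n_1}$$
fails with probability at most $2e^{-h^2/2}$. Substituting into (1) completes the proof. ∎

### A.3 Proof of Lemma 2

For $k\ge1$, the inequality $x_+\le e^{kx}/k$ gives $G(k)\le e^{-k^2/2}$. For $0\le k\le1$, we have $G(k)\le E|X|/2\le1/2\le e^{-k^2/2}$.

For the second claim we may assume $\delta>0$. The hypothesis implies
$$G(k-\delta)+\zeta\le e^\ell\,[G(k)+\zeta].$$
Put $\alpha=\log(1/\zeta)\ge2\ell$ and $k_0=\sqrt{2\alpha}\ge2$, so that $G(k_0)\le\zeta$. Let $m=\lceil(k_0+2)/\delta\rceil$. Since $G(k)\ge-k$, iterating $m$ times gives
$$2\le G(k_0-m\delta)\le e^{m\ell}[G(k_0)+\zeta]\le2\zeta e^{m\ell}.$$
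Thus $\alpha\le m\ell\le\ell+\ell(k_0+2)/\delta\le\alpha/2+2\ell k_0/\delta$. Rearranging gives $\delta\le4\sqrt2\,\ell/\sqrt\alpha$. ∎

### A.4 Two auxiliary lemmas

**Lemma 3 (Uniform tail sums).** *Let $e_1,\dots,e_m$ be independent subG$(\sigma^2)$ variables and let $a_1,\dots,a_m$ be constants. With probability at least $1-4e^{-h^2/2}$,*
$$\sup_{k\in\mathbb R}\Big|\frac1m\sum_{i=1}^m\big[(a_i+e_i-k)_+-E(a_i+e_i-k)_+\big]\Big|\le\frac{2h\sigma}{\sqrt m}.$$

*Proof.* Define
$$\psi_{ik}=(a_i+e_i-k)_+-(a_i-k)_+=e_i\int_0^1\mathbf 1\{a_i+te_i>k\}\,dt,$$
and let $X=\sup_k\sum_i(\psi_{ik}-E\psi_{ik})$. Let $\varsigma_i$ be independent random signs. For $\alpha>0$, symmetrisation and Jensen's inequality give
$$Ee^{\alpha X}\le\int_0^1E\exp\Big(2\alpha\sup_k\sum_i\varsigma_ie_i\mathbf 1\{a_i+te_i>k\}\Big)dt.$$

Given $t$ and the $e_i$, the supremum is at most the largest partial sum of the $\varsigma_ie_i$, including the empty sum, taken in decreasing order of $a_i+te_i$. Lévy's inequality for independent symmetric summands says that this maximum is stochastically dominated by $|\sum_i\varsigma_ie_i|$. The $\varsigma_ie_i$ are subG$(\sigma^2)$, so $Ee^{\alpha X}\le2e^{2\alpha^2m\sigma^2}$.

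Chernoff's bound now gives $\Pr(X>2h\sigma\sqrt m)\le2e^{-h^2/2}$. The other sign is handled identically. ∎

For $v\in\mathbb R^{T_0}$, write $G_v(k)=E(v'\epsilon-k)_+$, where $\epsilon$ is a fresh error vector and $v$ is held fixed.

**Lemma 4 (Donors look like noise).** *Suppose that Assumption 1 and (3) hold with $c_0$ large enough. There is an event, determined by the donors' errors and of probability at least $1-ce^{-h^2/2}$, on which $\hat s>0$ and the following hold for $v=\beta-\hat b$ and $u=MYv$.*

*(i) $\|v\|^2\le(1+4\vartheta)B^2\le2B^2$, where $\vartheta=c_1(\sigma^2/s^2)(1+B^{-2})\eta/\kappa\le1/6$.*

*(ii) For every $C'\in[1,1/\kappa]$, every probability vector $w$ with $\max_jw_j\le C'/n_0$, and every real $k$,*
$$\sum_jw_j(u_j-k)_+\le C'G_v(k)+c\sigma B\sqrt{C'\kappa}.\tag{5}$$
*The same is true with $(-u,-v)$ in place of $(u,v)$.*

*Proof.* Since $s\le\sigma$, condition (3) implies $\eta\le\kappa\le1$.

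*Step 1: concentration.* Let $\mathcal E$ be the $n_0\times T$ matrix of donors' errors, let $\mathcal E_0$ be its first $T_0$ columns, and let $L=Y-\mathcal E_0$. Let $P$ project onto the span of the columns of $Z$ and $L$. It is nonrandom and has rank at most $T+K$.

We use the standard covariance bound for iid subGaussian rows (Wainwright, 2019, Theorem 6.5). When $T+h^2\le n_0$, it states that with probability at least $1-ce^{-h^2/2}$,
$$\|\mathcal E'\mathcal E/n_0-s^2I\|\le c\sigma^2\sqrt{(T+h^2)/n_0}.$$

Next, $\|P\mathcal E\|$ is at most twice the maximum of $a'\mathcal Eg$, where $a$ and $g$ range over $1/4$-nets of the unit spheres of $\operatorname{range}(P)$ and $\mathbb R^T$. There are at most $9^{2T+K}$ such pairs, and each $a'\mathcal Eg$ is subG$(\sigma^2)$. So $\|P\mathcal E\|^2\le c\sigma^2(T+K+h^2)$ with probability at least $1-e^{-h^2/2}$.

Put $S_1=\mathcal E'(I-P)\mathcal E/n_0$ and $\omega=c_1\sigma^2\eta$. For a suitable $c_1$, these two events give
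$$\|S_1-s^2I\|\le\omega,\qquad\|P\mathcal E\|^2/n_0\le\omega.$$
Take $c_0\ge6c_1$. Then $\omega(1+B^2)=\vartheta\kappa s^2B^2$ with $\vartheta\le1/6$. In particular, $\omega\le s^2/6$.

*Step 2: the regression.* Write $g(b)=(-b',1)'$. Since $y_T-Yb=L(\beta-b)+Z\gamma+\mathcal Eg(b)$ and $M=(I-P)+(P-H)$, we have $S=S_1+S_2$, where $S_2\succeq0$ and
$$g(b)'S_2\,g(b)=\|ML(\beta-b)+(P-H)\mathcal Eg(b)\|^2/n_0.\tag{6}$$
From $S\succeq S_1$ and the Rayleigh quotient at $g(\beta)$, we get $s^2-\omega\le\hat s^2\le s^2+2\omega$. Hence $\frac56s^2\le\hat s^2\le\frac43s^2$.

The estimate $\hat b$ minimises
$$f(b)=g(b)'(S-\hat s^2I)g(b)+\kappa\hat s^2\|b\|^2.$$
The first term is nonnegative and convex, so $f(\beta)\ge f(\hat b)+\kappa\hat s^2\|v\|^2$. Also,
$$f(\beta)\le3\omega(1+B^2)+\kappa\hat s^2B^2\le(1+4\vartheta)\kappa\hat s^2B^2.$$
With $\hat g=g(\hat b)$, it follows that
$$\hat g'(S-\hat s^2I)\hat g+\kappa\hat s^2\big(\|\hat b\|^2+\|v\|^2\big)\le(1+4\vartheta)\kappa\hat s^2B^2.$$
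This proves (i), and it shows that $\|\hat g\|^2\le1+2B^2$. Since $\hat s^2I-S_1\preceq3\omega I$, it also gives
$$\hat g'S_2\hat g\le2\kappa\hat s^2B^2+3\omega(1+2B^2)\le4\kappa s^2B^2.$$

Both $\|(P-H)\mathcal E\hat g\|^2/n_0$ and $\|H\mathcal E_0v\|^2/n_0$ are at most $\omega(1+2B^2)\le\kappa s^2B^2/3$. Now $u-\mathcal E_0v=MLv-H\mathcal E_0v$, so (6) and the triangle inequality yield
$$\|u-\mathcal E_0v\|\le4\sigma B\sqrt{\kappa n_0}.\tag{7}$$

*Step 3: tail sums.* Take an $n_0^{-1/2}$-net of the unit sphere of $\mathbb R^{T_0}$ with at most $(3\sqrt{n_0})^{T_0}$ points. At each point $a$, apply Lemma 3 to the variables $a'\epsilon_j$, with $h^2$ replaced by $h^2+2T_0\log(3\sqrt{n_0})$. Moving off the net changes the centred average by at most $n_0^{-1/2}(\|\mathcal E_0\|/\sqrt{n_0}+\sigma)\le c\sigma\eta$. By homogeneity, outside a further event of probability at most $4e^{-h^2/2}$,
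$$\Big|\frac1{n_0}\sum_j(a'\epsilon_j-k)_+-G_a(k)\Big|\le c\sigma\|a\|\eta\quad\text{for all }a\in\mathbb R^{T_0},\ k\in\mathbb R.$$

Combine this with (7) and $\|w\|^2\le C'/n_0$:
$$\begin{aligned}\sum_jw_j(u_j-k)_+&\le\frac{C'}{n_0}\sum_j(v'\epsilon_j-k)_++\|w\|\,\|u-\mathcal E_0v\|\\&\le C'G_v(k)+c\sigma BC'\eta+4\sigma B\sqrt{C'\kappa}.\end{aligned}$$
Since $C'\eta\le C'\kappa\le\sqrt{C'\kappa}$, this proves (5). The argument for $(-u,-v)$ is the same. ∎

### A.5 Proof of Proposition 2

We work on the events of Proposition 1 and Lemma 4. If $\kappa C>1$, then DCSC equals CSC and $\log n_*\le\ell$, so Proposition 1 gives (4). It remains to treat the case $\kappa C\le1$.

The vector $\pi$ is nonrandom, so $|\bar\xi_1-\pi'\xi_0|\le hV$ with probability at least $1-2e^{-h^2/2}$. By (2), it suffices to bound $|\bar w'u|$. We bound $\bar w'u$ from above. The lower bound follows on replacing $(u,v)$ by $(-u,-v)$.

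Put $\bar\sigma=\sqrt2\sigma B$. By Lemma 4(i), $v'\epsilon$ is subG$(\bar\sigma^2)$ for a fresh error vector $\epsilon$.

*Step 1: a bound that ignores the individual fits.* Use (5) with $k=\bar\sigma\sqrt{2\log C}$, together with the first claim of Lemma 2:
$$\bar w'u\le k+CG_v(k)+c\bar\sigma\le c\bar\sigma\sqrt\ell.\tag{8}$$

*Step 2: the treated units.* For donors, $u_j=v'\tilde y_j$. For treated units, define $u_i=v'\tilde y_i$ and $a_i=u_i-v'\epsilon_i$. Let $\bar a$ be the average of the $a_i$.

Given the donors' errors, $v$ and the $a_i$ are constants, and the $v'\epsilon_i$ are iid subG$(\bar\sigma^2)$. Apply Lemma 3 and the convexity of $G_v$. With conditional probability at least $1-6e^{-h^2/2}$, we obtain $|v'\bar\epsilon_1|\le h\bar\sigma/\sqrt{n_1}$ and
$$\frac1{n_1}\sum_i(u_i-k)_+\ge G_v(k-\bar a)-\frac{2h\bar\sigma}{\sqrt{n_1}}\quad\text{for all }k.\tag{9}$$

Let $\delta=\bar a-v'\bar r$. Averaging the identity $\sum_jw_{ij}u_j=u_i-v'r_i$ over $i$ gives
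$$\bar w'u=\delta+v'\bar\epsilon_1.\tag{10}$$

*Step 3: comparing tails.* By Jensen's inequality,
$$(u_i-v'r_i-k)_+\le\sum_jw_{ij}(u_j-k)_+.$$
Also, $n_1^{-1}\sum_i|v'(r_i-\bar r)|\le\|v\|q\le\bar\sigma q/\sigma$. Averaging over $i$ therefore gives
$$\frac1{n_1}\sum_i(u_i-v'\bar r-k)_+\le\sum_j\bar w_j(u_j-k)_++\frac{\bar\sigma q}\sigma.$$
Apply (9) at $k+v'\bar r$ on the left and (5) on the right. For all $k$,
$$G_v(k-\delta)\le CG_v(k)+c\bar\sigma\Big(\sqrt{C\kappa}+\frac h{\sqrt{n_1}}+\frac q\sigma\Big).$$
If $n_*>1$, the last term is at most $c_2\bar\sigma\sqrt{C/n_*}$ for some $c_2\ge1$.

*Step 4: conclusion.* Let $c_3=8+4\log c_2$. If $\log n_*\ge c_3\ell$, then
$$c_2\sqrt{C/n_*}\le n_*^{-1/4}\le e^{-2\ell}.$$
Lemma 2, applied to $v'\epsilon/\bar\sigma$ with $\zeta=n_*^{-1/4}$, gives $\delta\le12\bar\sigma\ell/\sqrt{\log n_*}$, and we substitute this into (10). If instead $\log n_*<c_3\ell$, we use (8). In both cases,
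$$\bar w'u\le c\sigma B\frac{\ell}{\sqrt{\ell+\log n_*}}+chV.\qquad∎$$

### A.6 Proof of Proposition 3

By scaling, take $\sigma=1$. Set all covariates to zero. Let $\bar\Phi$ be the standard normal upper tail and let $Q=\bar\Phi^{-1}$. We use the following standard facts: $\bar\Phi$ is log-concave, its hazard rate at $t>0$ lies in $[t,t+1/t]$, and $Q(a)\le\sqrt{2\log(1/a)}$.

For $A\ge1$, call a list $(t_i)$ of $n_1$ numbers *$A$-tame* if, for every $t\ge0$, the fractions with $t_i\ge t$ and with $t_i\le-t$ are each at most $A\bar\Phi(t)$.

Daniels (1945) proved that the empirical distribution function $\hat F$ of an iid uniform sample satisfies
$$\Pr\big(\hat F(a)\le Aa\text{ for all }a\in[0,1]\big)=1-1/A.$$
Hence the first-period errors $e_i=\epsilon_{i1}$ of the treated units are 50-tame with probability at least $0.96$.

**The design.** Take $F=T_0$, $\lambda_{pre}=I$ and $\lambda_T=(\pm B,0,\dots,0)$. The first loadings are specified separately for (a) and (b).

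For the remaining loadings, divide the donors as evenly as possible into $T_0$ types. Let $m_1,\dots,m_{T_0}$ be the vertices of a regular simplex centred at the origin of $\mathbb R^{T_0-1}$. The last $T_0-1$ loadings equal $\Omega m_f$ for donors of type $f$, and zero for treated units. Let $o_i$ denote the last $T_0-1$ pre-treatment outcomes of unit $i$. These coordinates are absent if $T_0=1$.

**Lemma 5 (Constructing weights).** *Let $A=\bar C/32\ge1$ and $n_0\ge100T_0^2\bar Cn_1$. Suppose that the donors' first-period outcomes are iid $N(0,1)$. If $\Omega$ is large enough, then with probability at least $0.95$ the following holds. For every $A$-tame list $(t_i)$, the points $(t_i,o_i)$ are fitted exactly by weights with $C\le\bar C$.*

*Proof.* For $d\ge1$, let $k_d=Q(2^{-d})$. Define the bins $I_d=(k_d,k_{d+1})$ and $I_{-d}=-I_d$. Their Gaussian masses are $\nu(I_{\pm d})=2^{-d-1}$.

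Say that $t\in[k_d,k_{d+1})$ *uses* the bins $I_{d+1}$ and $I_{-1}$. Negative numbers use the mirror images. Every number thus uses one bin entirely above it and one entirely below it.

For a tame list, the fraction using a bin $I$ is at most $4A\nu(I)$. So only bins with $\nu(I)\ge1/(4An_1)$ can be used. Over these bins, $\sum_I1/\nu(I)\le16An_1$.

Let the cell $(I,f)$ consist of the donors of type $f$ whose first outcome lies in $I$. Its size is binomial with mean at least $n_0\nu(I)/(2T_0)$. By Chebyshev's inequality, all cells of usable bins have size at least $n_0\nu(I)/(4T_0)$, except with probability at most
$$T_0\sum_I\frac{8T_0}{n_0\nu(I)}\le\frac{128T_0^2An_1}{n_0}\le0.04.$$

As $\Omega\to\infty$, the mean of $o_j/\Omega$ in a nonempty cell $(I,f)$ tends to $m_f$, while $o_i/\Omega\to0$ for treated units. The barycentric coordinates of $o_i$ with respect to the $T_0$ cell means of a bin therefore tend to $1/T_0$. Choose $\Omega$ so that they all lie in $[0,2/T_0]$, except with further probability at most $0.01$.

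Each of the two bins used by $t_i$ now supplies a convex combination of donors that matches $o_i$. Its first coordinate lies in that bin. A mixture of the two combinations therefore also matches $t_i$. A donor in bin $I$ receives total weight
$$\bar w_j\le4A\nu(I)\cdot\frac2{T_0}\cdot\frac{4T_0}{n_0\nu(I)}=\frac{\bar C}{n_0}.\qquad∎$$

**Proof of (a).** Let $A=\bar C/32$, and define
$$R=Q\Big(\frac1{50\bar n}\Big)\ge2,\qquad\delta^+=Q\Big(\frac1{A\bar n}\Big)-R,\qquad\delta=\delta^+-\frac1{2\bar n}.\tag{11}$$
Integrating the hazard rate over $[R,R+\delta^+]$ gives
$$\delta^+\ge\frac{\log(A/50)}{\sqrt{2\log(A\bar n)}+1}.$$
Moreover, $\bar\ell/\sqrt{\bar\ell+\log\bar n}\ge\sqrt{\bar\ell}/\bar n$. So, for $C_0$ large and $c_*$ small, $\delta\ge c_*\bar\ell/\sqrt{\bar\ell+\log\bar n}$.

Let the first loading be $0$ for donors and $\bar p+\delta$ for treated units. Suppose that $(e_i)$ is 50-tame. Let $e_i^*$ be $e_i$ clipped to $[-R,R]$, and let $\chi$ be the average of $e_i-e_i^*$. Integrating the bound $50\bar\Phi(R+t)\le e^{-Rt}/\bar n$ over $t\ge0$ gives
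$$|\chi|\le\frac1{R\bar n}\le\frac1{2\bar n},\qquad\frac1{n_1}\sum_i(e_i-e_i^*)^2\le\frac4{R^2\bar n}\le\frac1{\bar n}.$$

We claim that the targets $t_i=\delta+\chi+e_i^*$ are $A$-tame. Since $|\delta+\chi|\le\delta^+$, the fraction with $t_i\ge t$ is zero for $t>R+\delta^+$. For smaller $t$, log-concavity shows that it is at most
$$50\bar\Phi(t-\delta^+)\le50\,\frac{\bar\Phi(R)}{\bar\Phi(R+\delta^+)}\,\bar\Phi(t)=A\bar\Phi(t).$$
The lower tail is handled in the same way.

Apply Lemma 5 to these targets. The fit residuals vanish except in the first coordinate, where they equal $\bar p+(e_i-e_i^*)-\chi$. Thus $p=\bar p$. If $\bar n=n_1$, tameness rules out any $|e_i|>R$, so $q=0$. Otherwise $q^2\le1/\bar n\le\bar q^2$. Hence $\Pr(\mathcal F)\ge0.91$.

Finally, pair $\lambda_T=(\pm B,0,\dots,0)$ with the constant effect $\tau=\mp B(\bar p+\delta)$. In both models every observed post-treatment outcome equals its error term, so the observed data coincide. Any estimate is at distance at least $B(\bar p+\delta)$ from one of the two values of $\tau$. In one of the two models, this happens jointly with $\mathcal F$ with probability at least $0.91/2$. ∎

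**Proof of (b).** Take $\lambda_T=(B,0,\dots,0)$ and $A=\bar C/32$. Let the donors' first loadings be iid $N(0,3)$, and let the treated units' first loading be $\delta=Q(1/A)$. For $C_0$ large and $c_*$ small, $\delta\ge12$ and $\delta/8\ge c_*\sqrt{\bar\ell}$.

Divide the first-period outcomes by two. The donors' values become standard normal, and the treated values become $t_i=(\delta+e_i)/2$. If $(e_i)$ is 50-tame, then $(t_i)$ is $A$-tame. Indeed, $A\bar\Phi(t)\ge1$ for $t\le\delta$, while for $t>\delta$ the inequality $\pm t_i\ge t$ implies $\pm e_i\ge t$. Lemma 5 gives $\Pr(\mathcal F)\ge0.91$.

Given the pre-treatment data, the donors' errors $\epsilon_{j1}$ are independent $N(y_{j1}/4,\,3/4)$. Let $\bar e$ be the average of the $e_i$. On $\mathcal F$ we have $p=0$, so by (1) the error of CSC is conditionally Gaussian with mean
$$-B\bar e+\frac B4\sum_j\bar w_jy_{j1}=\frac B4(\delta-3\bar e).$$
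This mean is at least $B\delta/8$ when $\bar e\le2$, an event of probability at least $0.97$. The probability in (b) is therefore at least $(0.91-0.03)/2>2/5$. ∎

### A.7 Proof of Proposition 4

The derivative of $\alpha\mapsto Q(e^{-\alpha})$ is the reciprocal of the hazard rate, so it is asymptotic to $1/\sqrt{2\alpha}$. Consequently,
$$Q(e^{-\alpha_2})-Q(e^{-\alpha_1})\sim\Delta\quad\text{if }\alpha_1\sim\log n_1\text{ and }\alpha_2-\alpha_1\sim\log\bar C.\tag{12}$$
Also, $\Delta\ge\log\bar C/\sqrt{2\log(\bar Cn_1)}$. It follows that
$$\frac1{\sqrt{\log(\bar Cn_1)}}+\sqrt{\bar Cn_1\kappa}+\frac1{\sqrt{n_1}}+\sqrt{\frac{\bar C}{n_0}}=o(\Delta).\tag{13}$$

**Upper bound.** Fix $h\ge1$ and use the notation of Appendix A.5. Since $\eta/\kappa\to0$, condition (3) eventually holds, and Lemma 4 gives
$$\sigma_v:=\sigma\|v\|\le(1+o(1))\sigma B.$$
By (2), (10) and (13), it suffices to show that $|\bar a|\le(1+o(1))\sigma B\Delta$ on $\mathcal F$, outside an event of probability at most $ce^{-h^2/2}$. We may assume $v\ne0$.

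Let $t_1=Q(h^2/n_1)$ and $t_2=Q(1/(\bar Cn_1))$. Condition on the donors' errors. The normal distribution function $\Phi$ is log-concave, so
$$\Pr\big(\max_iu_i\le\bar a+\sigma_vt_1\big)=\prod_i\Phi\Big(t_1+\frac{\bar a-a_i}{\sigma_v}\Big)\le\Phi(t_1)^{n_1}\le e^{-h^2}.$$

On $\mathcal F$, every treated unit satisfies $u_i=\sum_jw_{ij}u_j$ with $w_{ij}\le\bar Cn_1/n_0$. Apply (5) to these weights, with $C'=\bar Cn_1\le1/\kappa$ and $k=\sigma_vt_2$. Since $G_v(\sigma_vt_2)\le\sigma_v\bar\Phi(t_2)/t_2$, we get
$$\max_iu_i\le\sigma_v(t_2+1/t_2)+c\sigma B\sqrt{\bar Cn_1\kappa}.$$

The last two displays, with (12) and (13), give $\bar a\le(1+o(1))\sigma B\Delta$. The same argument applies to $-\bar a$. All bounds are uniform over Gaussian models, so the limit superior of the error probability is at most $ce^{-h^2/2}$. Now let $h\to\infty$.

**Lower bound.** The conditions of Proposition 3 eventually hold, with $\bar n=n_1$. By (12) and (13), the shift in (11) satisfies $\delta\sim\Delta$. The proof of Proposition 3(a) then gives the claim.

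**One-factor models.** Take $\sigma=1$, $\lambda_{pre}=(1,0,\dots,0)'$ and $\lambda_T=\pm B$. Define
$$D=2\log_2(200\bar CT_0n_1),\qquad A=\frac{\bar C}{100(4D)^{T_0}},$$
$$R=Q\Big(\frac1{100T_0n_1}\Big),\qquad\delta=Q\Big(\frac1{100AT_0n_1}\Big)-R.$$
The extra growth condition gives $\log A\sim\log\bar C$, so $\delta\sim\Delta$ by (12). Give the donors loading $0$ and the treated units loading $\delta$, and set $\tau=\mp B\delta$. The two models again generate the same data. It therefore suffices to show that $\liminf\Pr(\mathcal F)\ge4/5$.

Call a treated unit *regular* if all its pre-treatment errors lie in $[-R,R]$. With probability at least $0.98$, all treated units are regular.

Each coordinate of $y_i$ uses two bins, as in Lemma 5. Say that $y_i$ uses the $2^{T_0}$ boxes formed as products of these bins. Regular units can use only boxes from a fixed collection of at most $D^{T_0}$.

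By log-concavity, $\Pr(\delta+e_i\ge t,\ |e_i|\le R)\le A\bar\Phi(t)$ for $t\ge0$. All other coordinate tails are at most $\bar\Phi(t)$. So a unit is regular and uses a given box $J$ with probability at most $4^{T_0}A\nu(J)$, where $\nu$ is standard Gaussian measure on $\mathbb R^{T_0}$. By Markov's inequality and a union bound, with probability at least $0.98$ no box $J$ is used by more than $n_1\bar C\nu(J)/2$ regular units.

On these events, a used box has $\nu(J)\ge2/(\bar Cn_1)$. By Chebyshev's inequality, every box in the collection with at least this mass contains at least $n_0\nu(J)/2$ donors, except with probability at most $2D^{T_0}\bar Cn_1/n_0=o(1)$.

The donor means of the boxes used by $y_i$ lie one in each open orthant around $y_i$. No hyperplane can separate $y_i$ from all of them, so $y_i$ lies in their convex hull. The resulting weights fit exactly, and a donor in box $J$ receives
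$$\bar w_j\le\frac{\bar C\nu(J)/2}{n_0\nu(J)/2}=\frac{\bar C}{n_0}.$$
Hence $\Pr(\mathcal F)\ge0.96-o(1)$. ∎
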